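# Hearing the Cover Time: Sharp Bounds based on Return Probabilities of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Return probability features describe each node of a graph by how likely a random walk from it is to be back after $s$ steps. They determine the spectrum of the walk exactly, and its maximal hitting time within a factor of two. In this paper, we ask how well they determine the cover time. For unweighted graphs with $n$ nodes, the answer is a factor $\Theta(\sqrt{\log n})$. We give an explicit statistic of the features that achieves this factor, and we construct 3-regular graphs with identical features whose cover times differ by it. For weighted graphs the answer is $\Theta(\log n)$, already on trees.

## 1 Introduction

Random walks are a common source of features for graph-structured data. The RetGK kernels of Zhang et al. [1] represent a graph by the multiset of its nodes' return probability features (RPF). Their informativeness theorem shows that graphs with the same RPF share their spectrum. It is natural to ask whether the walks on such graphs also explore them at the same speed. The standard measure of this is the cover time, the expected time needed to visit every node. *If two graphs have the same RPF, how different can their cover times be?*

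Three difficulties arise. (i) The cover time depends on the distances between nodes, while the RPF describes one node at a time. (ii) A remote part of the graph may have tiny volume, so that the walk rarely notices it and yet must visit it. (iii) A negative answer requires graphs with very different geometry whose features agree exactly, at every node and every step.

In this work, we answer the question up to universal constants. Let $h$ be the largest expected hitting time of a node from the stationary distribution, a quantity that the RPF determines. We define a second statistic $\Phi\ge h$ of the RPF, and prove that every connected unweighted graph satisfies
$$
c\,\Phi\ \le\ t_{\rm cov}\ \le\ C\sqrt{\Phi\cdot h\log n}.
$$
So the RPF determines the cover time within a factor $O(\sqrt{\log n})$. We then construct pairs of 3-regular graphs with the same RPF, one at each end of this interval. Such pairs exist across the whole range $1\le\Phi/h\le 1+\log n$, up to constants.

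**Related work.** Matthews' bound [2] gives $h\le t_{\rm cov}\le 2h(1+\log n)$. To our knowledge, this logarithmic factor was the best general guarantee available from return probabilities. Kahn, Kim, Lovász and Vu [3] approximate the cover time within $O((\log\log n)^2)$, and Ding, Lee and Peres [4] within a constant. Both use the commute times of all pairs of nodes, and our examples show that neither accuracy is possible from the RPF. Hermon [5] characterizes concentration of the cover time on vertex-transitive graphs through the product of the spectral gap and the cover time.

Exchanging rooted limbs is Schwenk's method for producing cospectral trees [6]. Related constructions give trees with equal eigenvalues and angles [7], and rooted trees with equal return times [8]. Arvind et al. [9] place closed-walk counts in a hierarchy of graph invariants, and Bechler-Speicher et al. [10] show that random walk features do not determine planarity. We use limb exchange at many nested depths to obtain a quantitative separation. Trees with stretched and cross-linked edges were used for a different purpose in [11]. Our upper bound borrows two devices: Foster's theorem on a reduced network, as in [4], and the pigeonhole step of region growing [12].

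**Organization.** Section 2 collects the background. Section 3 introduces a counting function computed from the RPF, and Section 4 uses it to estimate the cover time. Section 5 gives the matching examples. All proofs are in the supplementary material.

## 2 Background

### 2.1 Graph concepts

Graphs are undirected and connected, with $n\ge2$ nodes and positive edge weights. Loops are allowed. As in [1], $A$ is the adjacency matrix, $D$ the degree matrix, $\mathrm{Vol}$ the sum of the degrees, and $P=D^{-1}A$ the transition matrix. The features of a graph $G$ form the multiset
$$
\mathrm{RPF}^S_G=\big\{[P^1(x,x),\dots,P^S(x,x)]:x\in V\big\}.
$$
The stationary distribution is $\pi(x)=D(x,x)/\mathrm{Vol}$, and we set
$$
L=\log\big(1/\min_x\pi(x)\big).
$$
Always $L\ge\log n$. For unweighted graphs, $L\le2\log n$.

For $f:V\to\mathbb R$, write
$$
\|f\|^2=\sum_x\pi(x)f(x)^2,\qquad 
\mathcal E(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)\big(f(x)-f(y)\big)^2 .
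$$
Let $(\lambda_i,\psi_i)_{i=1}^n$ be eigenpairs of $P$, orthonormal in $L^2(\pi)$, with $\lambda_1=1$ and $\psi_1\equiv1$. Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

### 2.2 Hitting, commute and cover times

Let $T_x\ge0$ be the first time the walk is at $x$. Put $t_{\rm hit}=\max_{x,y}\mathbb E_xT_y$ and $h=\max_x\mathbb E_\pi T_x$. The cover time $t_{\rm cov}$ is the expected time to visit all nodes, from the worst starting node.

The commute time $\kappa(x,y)=\mathbb E_xT_y+\mathbb E_yT_x$ is a metric. It equals $\mathrm{Vol}\cdot R(x,y)$, where $R$ is effective resistance. The following facts are standard [13, 14]:
$$
\big(f(x)-f(y)\big)^2\le\kappa(x,y)\,\mathcal E(f), \tag{1}
$$
$$
\mathbb E_\pi T_x=\sum_{i\ge2}\frac{\psi_i(x)^2}{1-\lambda_i},\qquad h\le t_{\rm hit}\le2h. \tag{2}
$$
In particular, $h\le\max\kappa\le4h$.

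Let $\mathrm{Cov}(r)$ be the least number of closed $\kappa$-balls of radius $r$ that cover $V$. A set $U\subseteq V$ is *$r$-separated* if its distinct nodes have commute time at least $r$. We use three published bounds:
$$
t_{\rm hit}\le t_{\rm cov}\le(1+\log n)\,t_{\rm hit}, \tag{3}
$$
$$
t_{\rm cov}\gtrsim r\log|U|\quad\text{for every nonempty $r$-separated set }U, \tag{4}
$$
$$
t_{\rm cov}\lesssim\Big(\int_0^\infty\sqrt{\log \mathrm{Cov}(\varepsilon^2)}\,d\varepsilon\Big)^2. \tag{5}
$$
Here (3) is from [2], and (4) is from [3, Theorem 1.3]. Bound (5) is due to Barlow, Ding, Nachmias and Peres [15]. For arbitrary weights, (4) and (5) follow from the relation $t_{\rm cov}\asymp\gamma_2(V,\sqrt\kappa)^2$ of [4, Theorem 1.9], together with the Sudakov and Dudley bounds on Talagrand's functional $\gamma_2$.

## 3 Counting with Return Probabilities

By (4) and (5), we would like to count the nodes that are far from one another. To do this with the RPF, we let each node choose its own time scale. For $\theta>0$, define
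$$
g_x(\theta)=\frac1{\pi(x)}\sum_{s\ge0}\frac{P^s(x,x)}{(1+\theta)^{s+1}}
=\sum_{i=1}^n\frac{\psi_i(x)^2}{\theta+1-\lambda_i}. \tag{6}
$$
This function is continuous and decreases strictly from $\infty$ to $0$. For $t>0$, let $\theta_x(t)$ be the solution of $g_x(\theta)=t$, and set
$$
N(t)=\sum_{x\in V}t\,\pi(x)\,\theta_x(t). \tag{7}
$$
The term of $x$ is its return probability at an independent geometric time of mean $1/\theta_x(t)$. Since $1/\theta\le g_x(\theta)\le1/(\theta\pi(x))$, we have $1\le N(t)\le n$.

### 3.1 The properties of $N(t)$

**RPF-invariance.** All of these quantities can be read from the first $n$ steps.

**Proposition 1.** *If $G$ and $H$ have $n$ nodes and $\mathrm{RPF}^n_G=\mathrm{RPF}^n_H$, then they have the same $L$, the same $h$, and the same function $N$.*

**No overcounting.** A cluster of nearby nodes contributes at most two to $N(t)$, however many nodes it has.

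**Proposition 2.** *For every $t>0$, $N(t)\le2\,\mathrm{Cov}(t/4)$.*

**Limited undercounting.** A separated node may contribute little if the volume falls rapidly along the way to it. However, the volume can fall by a factor of at most $e^L$ in total. So the node is detected at a finer scale.

**Proposition 3.** *Let $r>0$, and let $U$ be $r$-separated with $|U|\ge2$. For every integer $m\ge1$,*
$$
N\Big(\frac r{64m}\Big)\ \ge\ \frac{|U|}4\,e^{-2L/m}.
$$

## 4 Cover time estimates from the RPF

Our estimator is
$$
\Phi=\sup_{0<t\le h}\ t\,\big(1+\log N(t)\big). \tag{8}
$$
It satisfies $h\le\Phi\le h(1+\log n)$. By Proposition 1, it depends only on $\mathrm{RPF}^n_G$.

**Theorem 1.** *Every connected weighted graph satisfies*
$$
\Phi\ \lesssim\ t_{\rm cov}\ \lesssim\ \sqrt{h\,\Phi\,L}.
$$
*Consequently, if $G$ and $H$ have $n$ nodes and $\mathrm{RPF}^n_G=\mathrm{RPF}^n_H$, then*
$$
t_{\rm cov}(G)\ \lesssim\ \sqrt{hL\,t_{\rm cov}(H)}\ \le\ \sqrt L\;t_{\rm cov}(H).
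$$

For unweighted graphs, the upper bound has the order of the geometric mean of $\Phi$ and Matthews' bound. It follows that the RPF recognizes when Matthews' bound has the right order. Along any sequence of unweighted graphs, $t_{\rm cov}\asymp h\log n$ if and only if $\Phi\asymp h\log n$.

## 5 Graphs with the same RPF and different cover times

Fix integers $2\le J\le k$, and let $K=2^k$. We give one construction in two models. The first produces weighted trees. The second produces cubic graphs, that is, simple unweighted 3-regular graphs.

### 5.1 Deep and shallow limbs

Each model has a length $\ell$, a rooted graph $X_0$, and a *block*, which is a graph with a root and $K$ marked nodes called *ports*. The *deep limb* $X_i$ consists of a block and $K$ copies of $X_{i-1}$, whose roots are identified with the ports. Each model also has *shallow limbs* $Y_i$, with $Y_0=X_0$.

**Tree model.** Let $\ell=1$, and let $X_0$ be a single node. The block is a star with $K$ unit edges, rooted at its center, with the leaves as ports. Thus $X_i$ is the complete $K$-ary tree of depth $i$. Let $Y_i$ be a path rooted at one end, with successive edge weights $K,K^2,\dots,K^i$.

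**Cubic model.** Let $\ell=K^{J+1}$. Let $X_0$ be the complete graph on four nodes with one edge subdivided, rooted at the new node. The block starts with a complete binary tree of depth $k$. Below each of its $K$ leaves $u$, we attach:

- a ladder, consisting of paths $a_1\dots a_\ell$ and $b_1\dots b_\ell$ and rungs $a_pb_p$ for $1\le p\le\ell$;
- the edges $ua_1$ and $ub_1$;
- a node $u'$ adjacent to $a_\ell$ and $b_\ell$, and a port adjacent to $u'$.

The root of $X_i$ has degree two, and all its other nodes have degree three. Its ladders come in generations $s=1,\dots,i$, with $K^s$ ladders in generation $s$. Order each generation cyclically. To obtain $Y_i$, delete the rungs $a_pb_p$ for all odd $p$, and instead join $b_p$ in each ladder to $a_p$ in the next ladder of its generation.

**Proposition 4.** *In both models:*

1. *For $1\le i\le J$, the limbs $X_i$ and $Y_i$ have the same root degree and the same distribution of the first return time to the root.*
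2. *For $0\le i\le J$, every node of $Y_i$ is within effective resistance $O(\ell/K)$ of the root.*

### 5.2 Skeletons

Let $X=X_J$. In the cubic model, we also join the root by an edge to the root of one extra copy of $X_0$, which makes $X$ cubic.

The root of $X_J$ and the ports of all its blocks are called *joints*. The children of a joint are the ports of the block rooted at it. So the joints form a $K$-ary tree of depth $J$, and a joint of depth $j$ carries a limb $X_{J-j}$.

A *skeleton* $\Sigma$ is a set of joints of depth at most $J-1$ that contains the root and is closed under taking parents. For each joint outside $\Sigma$ whose parent is in $\Sigma$, replace its limb $X_i$ by $Y_i$. Call the resulting graph $X[\Sigma]$.

**Proposition 5.** *For every $S$, the multiset $\mathrm{RPF}^S_{X[\Sigma]}$ depends only on the number of joints of $\Sigma$ at each depth.*

We compare two skeletons that have $K$ joints at each depth $1,\dots,J-1$.

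- **The spider** consists of the root and $K$ descending chains, one starting at each child of the root. It gives the graph $G$.
- **The caterpillar** consists of one descending chain $v_0,\dots,v_{J-2}$ starting at the root, and all children of its joints. It gives the graph $H$.

The spider has $K$ long legs and the caterpillar has only one. The RPF does not register this difference, but the cover time does.

**Theorem 2.** *In both models, $G$ and $H$ have the same number $n$ of nodes, and $\mathrm{RPF}^S_G=\mathrm{RPF}^S_H$ for every $S$. Their common values $L,h,\Phi$ satisfy $L\asymp Jk$ and*
$$
t_{\rm cov}(H)\asymp\Phi\asymp\frac kJ\,h,\qquad 
t_{\rm cov}(G)\asymp\sqrt{h\Phi L}\asymp k\,h .
$$
*In the cubic model $\log n\asymp Jk$, and in the tree model $\log n\asymp k$.*

Thus both bounds of Theorem 1 are attained with the same features. The ratio $\Phi/h$ has order $1$ when $J=k$, order $L$ when $J=2$, and intermediate orders in between.

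### 5.3 Consequences

Taking $J=k$ answers the question of the introduction.

**Corollary 1.** *For large $n$, the supremum of $t_{\rm cov}(G)/t_{\rm cov}(H)$ over pairs of connected $n$-node graphs with $\mathrm{RPF}^n_G=\mathrm{RPF}^n_H$ has the following order.*

| Class of graphs | Largest ratio |
|---|---|
| Unweighted graphs | $\Theta(\sqrt{\log n})$ |
| Cubic graphs ($n$ even) | $\Theta(\sqrt{\log n})$ |
| Weighted graphs | $\Theta(\log n)$ |
| Weighted trees | $\Theta(\log n)$ |

**Graph kernels.** The RetGK embedding of a nonattributed graph is a function of its RPF. So $G$ and $H$ have the same embedding for every walk length and every node kernel. Their Monte Carlo features also have the same distribution, because the returns to a node form a renewal process determined by its return probabilities. The experiments in [1] add a loop at each node. On our cubic graphs this replaces $P$ by $(I+3P)/4$, which keeps the features equal and multiplies both cover times by $4/3$.

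**Concentration.** By Aldous' criterion [16] (see also [5]), the time to cover is concentrated around $t_{\rm cov}$ from all starting nodes exactly when $t_{\rm hit}=o(t_{\rm cov})$. As $J=k\to\infty$, this holds for $G$ and fails for $H$. So the RPF does not determine whether the cover time is concentrated, even for cubic graphs.

## 6 Conclusion

We showed that return probabilities determine the cover time of an unweighted graph within a factor of order $\sqrt{\log n}$, and that no function of them does better. The upper bound comes from a counting function in which each node uses its own time scale. The lower bound comes from limbs that have the same return times but very different resistances. We have not determined the optimal factor for unweighted trees or unweighted planar graphs.

# Supplementary material

## A Proofs

### A.1 Proving Proposition 1

*Proof.* We first repeat the argument of [1, Theorem 1], whose equal-volume hypothesis is not needed here. The traces of $P_G^s$ and $P_H^s$ agree for $s\le n$. By Newton's identities, the two characteristic polynomials agree. By the Cayley–Hamilton theorem, the return probabilities of matched nodes satisfy the same recurrence of order $n$, so they agree for all $s$.

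Next, (6) and (2) give
$$
\pi(x)=\lim_{\theta\downarrow0}\ \theta\sum_{s\ge0}\frac{P^s(x,x)}{(1+\theta)^{s+1}},
\qquad 
\mathbb E_\pi T_x=\lim_{\theta\downarrow0}\Big(g_x(\theta)-\frac1\theta\Big).
$$
So matched nodes have the same $\pi(x)$, $g_x$, $\theta_x$ and $\mathbb E_\pi T_x$. These determine $L$, $h$ and $N$. ∎

### A.2 Proving Proposition 2

We start with a variational formula.

**Lemma 1.** *For every node $x$ and every $\theta>0$,*
$$
g_x(\theta)=\max_{f\ne0}\frac{f(x)^2}{\mathcal E(f)+\theta\|f\|^2}.
$$

*Proof.* For $f=\sum_ic_i\psi_i$, the denominator is $\sum_i(\theta+1-\lambda_i)c_i^2$. The Cauchy–Schwarz inequality bounds the ratio by (6). Equality holds for $c_i=\psi_i(x)/(\theta+1-\lambda_i)$. ∎

*Proof of Proposition 2.* Partition $V$ into at most $\mathrm{Cov}(t/4)$ cells of $\kappa$-diameter at most $t/2$. Let $x$ lie in the cell $Q$. By (1), every $f$ satisfies
$$
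|f(x)|\le\min_Q|f|+\sqrt{t\,\mathcal E(f)/2}\le\frac{\|f\|}{\sqrt{\pi(Q)}}+\sqrt{t\,\mathcal E(f)/2}.
$$
The Cauchy–Schwarz inequality and Lemma 1 then give
$$
g_x(\theta)\le\frac1{\theta\,\pi(Q)}+\frac t2 .
$$
Taking $\theta=\theta_x(t)$, we get $t\,\theta_x(t)\le2/\pi(Q)$. So each cell contributes at most $2$ to (7). ∎

### A.3 Proving Proposition 3

We first turn separated nodes into functions with disjoint supports. We then show that each such function contributes to $N$.

**Lemma 2.** *Let $U$ be $r$-separated, with $|U|\ge2$. There are at least $|U|/2$ functions $f:V\to[0,1]$ with pairwise disjoint supports, each attaining the value $1$ and satisfying $\mathcal E(f)\le16/r$.*

*Proof.* Give the edges the conductances $\pi(x)P(x,y)$. The energy is then $\mathcal E$, and the effective resistance is $\kappa$. For $a\in U$, let $u_a(x)$ be the probability that the walk from $x$ first meets $U$ at $a$, counting time zero. Then $u_a\ge0$, $u_a(a)=1$ and $\sum_au_a\equiv1$.

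Eliminating the nodes outside $U$ by network reduction (see [4, Section 2.3]) gives a connected network on $U$, with conductances $c_{ab}\ge0$. It has the same effective resistances, and for all real $(z_a)_{a\in U}$,
$$
\mathcal E\Big(\sum_az_au_a\Big)=\sum_{\{a,b\}}c_{ab}(z_a-z_b)^2,
$$
where the sum runs over unordered pairs of distinct nodes. Foster's theorem for this network states that $\sum_{\{a,b\}}c_{ab}\,\kappa(a,b)=|U|-1$. Hence
$$
\sum_{a\in U}\mathcal E(u_a)=2\sum_{\{a,b\}}c_{ab}\le\frac{2|U|}r .
$$
So at least half of the nodes $a$ have $\mathcal E(u_a)\le4/r$.

For these nodes, take $f=\max(2u_a-1,0)$. Then $f(a)=1$ and $\mathcal E(f)\le4\mathcal E(u_a)\le16/r$. The supports are disjoint, since two of the $u_a$ cannot both exceed $1/2$ at one node. ∎

**Lemma 3.** *Let $f:V\to[0,1]$ attain the value $1$, and let $\mathcal E(f)\le E$, where $E>0$. For an integer $m\ge1$, put $t=1/(4mE)$. Then*
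$$
\sum_{x:\,f(x)>0}t\,\pi(x)\,\theta_x(t)\ \ge\ \tfrac12\,e^{-2L/m}.
$$

*Proof.* Let $Q_0=\{f>0\}$. For $1\le j\le m$, let
$$
Q_j=\{f\ge j/m\},\qquad f_j=\min\big(1,\max(mf-j+1,0)\big).
$$
The sets $Q_j$ are nested and nonempty. The function $f_j$ equals $1$ on $Q_j$ and vanishes outside $Q_{j-1}$.

We have $\sum_jf_j=mf$, and no two $f_j$ have increments of opposite signs along an edge. Therefore $\sum_j\mathcal E(f_j)\le m^2E$. Also,
$$
\sum_{j=1}^m\log\frac{\pi(Q_{j-1})}{\pi(Q_j)}=\log\frac{\pi(Q_0)}{\pi(Q_m)}\le L .
$$
All terms in these two sums are nonnegative. Fewer than $m/2$ terms of the first exceed $2mE$, and fewer than $m/2$ terms of the second exceed $2L/m$. So some $j$ satisfies both
$$
\mathcal E(f_j)\le2mE=\frac1{2t}\qquad\text{and}\qquad\pi(Q_j)\ge e^{-2L/m}\,\pi(Q_{j-1}).
$$

For $x\in Q_j$, apply Lemma 1 with the test function $f_j$ and $\theta=\theta_x(t)$. This gives
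$$
\frac1t\le\frac1{2t}+\theta_x(t)\,\pi(Q_{j-1}),
$$
so $t\,\theta_x(t)\ge1/(2\pi(Q_{j-1}))$. Multiply by $\pi(x)$ and sum over $x\in Q_j$. ∎

*Proof of Proposition 3.* Apply Lemma 3 with $E=16/r$, so that $t=r/(64m)$, to each function from Lemma 2. The supports are disjoint, so the contributions to (7) add up. ∎

### A.4 Proving Theorem 1

*Proof.* A maximal $r$-separated set has at least $\mathrm{Cov}(r)$ nodes, since the balls of radius $r$ around its nodes cover $V$.

**Step 1: the lower bound.** Let $0<t\le h$. By Proposition 2 and (4),
$$
t\big(1+\log N(t)\big)\le(1+\log2)\,h+t\log\mathrm{Cov}(t/4)\lesssim t_{\rm cov},
$$
where we also used $h\le t_{\rm cov}$. Hence $\Phi\lesssim t_{\rm cov}$.

**Step 2: covering numbers.** We claim that
$$
\log\mathrm{Cov}(r)\le48\sqrt{\Phi L/r}\qquad(0<r\le4h). \tag{9}
$$
Let $U$ be a maximal $r$-separated set. Since $\Phi\ge h$ and $L\ge\log2$, the right side of (9) exceeds $\log16$. So we may assume that $|U|\ge16$.

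Take $m=\lceil8L/\log|U|\rceil$. As $\log|U|\le\log n\le L$, we have $m\le9L/\log|U|$. Put $t=r/(64m)$, and note that $t\le h$. Proposition 3 gives
$$
N(t)\ge\tfrac14|U|^{3/4}\ge|U|^{1/4}.
$$
Therefore
$$
\Phi\ge t\log N(t)\ge\frac{r\log|U|}{576\,L}\cdot\frac{\log|U|}4=\frac{r\,(\log|U|)^2}{48^2\,L},
$$
which proves (9).

**Step 3: the upper bound.** For $r\ge4h$ we have $\mathrm{Cov}(r)=1$. By (5) and (9),
$$
\sqrt{t_{\rm cov}}\lesssim(\Phi L)^{1/4}\int_0^{2\sqrt h}\varepsilon^{-1/2}\,d\varepsilon\lesssim(h\Phi L)^{1/4}.
$$

Finally, graphs $G$ and $H$ with the same $\mathrm{RPF}^n$ share $h$, $\Phi$ and $L$. The comparison of their cover times follows from $\Phi\lesssim t_{\rm cov}(H)$ and $h\le t_{\rm cov}(H)$. ∎

### A.5 Proving Proposition 4

*Proof.* **Tree model.** Both roots have degree $K$. The depth of the walk on $X_i$ moves from $0$ to $1$ and from $i$ to $i-1$. At every other depth, it increases with probability $K/(K+1)$ and otherwise decreases. This is exactly the walk on $Y_i$, which proves the first claim. The total resistance of $Y_i$ is at most $\sum_{s\ge1}K^{-s}\le2/K$, which proves the second.

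**Cubic model.** Divide $X_i$ into layers by distance from the root, and use the same layers for $Y_i$. In $X_i$, all nodes of a given layer have the same numbers of neighbors in the previous, the same and the next layer. Passing to $Y_i$ only replaces perfect matchings inside certain layers by other perfect matchings, so these numbers do not change. The layer of the walk is therefore the same Markov chain in both graphs. Layer $0$ is the root alone, and the first claim follows.

The second claim is clear for $i=0$. Let $i\ge1$, and let $x$ be a node of $Y_i$. We build a unit flow from the root to $x$ in two parts.

Let $e_q$ be the number of edges between layers $q$ and $q+1$. Send flow $1/e_q$ along each of them, down to the layer of $x$. This is a unit flow from the root to the uniform distribution on that layer. Summing over the binary trees, the ladders, the port edges and the copies of $X_0$, its energy is at most
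$$
\sum_q\frac1{e_q}\le\sum_{s=1}^i\Big(\frac1{K^{s-1}}+\frac{\ell+1}{2K^s}+\frac1{K^s}\Big)+1\lesssim\frac\ell K .
$$

Next, two consecutive ladder layers of generation $s$ induce a connected subgraph of $Y_i$ with $4K^s$ nodes. Indeed, the even rungs join the two sides of each ladder, and the new edges join successive ladders. Any two nodes in one layer can reach a common ladder layer in at most $k+4$ steps each. So their graph distance is at most
$$
2(k+4)+4K^J\lesssim\ell/K .
$$
For each node in the layer of $x$, take the unit flow along a shortest path to $x$, and average these flows. By convexity, the average has energy $O(\ell/K)$.

The sum of the two parts is a unit flow from the root to $x$ with energy $O(\ell/K)$. Thomson's principle completes the proof. ∎

### A.6 Proving Proposition 5

We need the following form of limb exchange.

**Lemma 4.** *Suppose that a graph is the union of subgraphs $W$ and $Z$ that share only a node $v$. Replace $Z$ by another graph rooted at $v$, with the same root degree and the same distribution of the first return time. Then $P^s(x,x)$ is unchanged for all nodes $x$ of $W$ and all $s$.*

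*Proof.* From $v$, the walk takes an edge of $Z$ with probability $\deg_Z(v)/\deg(v)$. Its next visit to $W$ is then at $v$, after a time distributed as the first return time in $Z$. Record the position of the walk when it is in $W$, and a blank symbol otherwise. By the strong Markov property, the replacement does not change the law of this record. ∎

*Proof of Proposition 5.* Let $\sigma_j$ be the number of joints of $\Sigma$ at depth $j$, with $\sigma_J=0$. The nodes of $X[\Sigma]$ split into the following pieces:

- (a) the root, together with the extra copy of $X_0$ in the cubic model;
- (b) for $0\le j<J$, the non-root nodes of each of $\sigma_j$ blocks rooted at depth $j$;
- (c) for $1\le j\le J$, the non-root nodes of each of $K\sigma_{j-1}-\sigma_j$ shallow limbs rooted at depth $j$.

For a node in a piece of type (a) or (b), restore all deep limbs, one at a time. By Lemma 4 and Proposition 4, the node has the same return probabilities as in $X$. For a node in a piece of type (c), restore all limbs except its own. It has the same return probabilities as in $X$ with only that limb replaced.

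Any joint of $X$ can be mapped to any other joint of the same depth by an automorphism that carries blocks to blocks and limbs to limbs. So the multiset of features of a piece depends only on its type and depth. The number of pieces of each type and depth depends only on $(\sigma_j)$. ∎

### A.7 Proving Theorem 2

*Proof.* The graphs $G$ and $H$ are assembled from the same blocks and limbs, so they have the same $n$ and $\mathrm{Vol}$. Their features agree by Proposition 5. By Proposition 1, they share $L$, $h$ and $\Phi$.

**Step 1: sizes.** In the cubic model, $n\asymp\ell K^J=K^{2J+1}$, so $L=\log n\asymp Jk$.

In the tree model, there are at most $JK$ blocks and at most $JK^2$ shallow limbs, each limb having at most $J$ nodes. So $K\le n\lesssim J^2K^2$, and $\log n\asymp k$. Replacing limbs preserves the total weight, so $\mathrm{Vol}\asymp K^J$. The minimum degree is $1$, attained at the joints of depth $J$. Hence $L\asymp Jk$.

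**Step 2: the spider.** Every block has unit weights and graph diameter $O(\ell)$. The resistance between its root and any port is at least $\ell/2$. This is clear for the star. In the cubic model it follows from the Nash-Williams inequality, since $\ell+1$ disjoint cuts of two edges separate the root from the port.

Choose one child of the last joint of each of the $K$ chains. Blocks and limbs meet only at cut nodes, so a current between two chosen nodes crosses $J-1$ blocks of each of their chains in series. Their resistance is therefore at least $(J-1)\ell\ge J\ell/2$. By (4),
$$
t_{\rm cov}(G)\gtrsim\mathrm{Vol}\cdot J\ell k . \tag{10}
$$
By Proposition 4, every node is within resistance $O(J\ell)$ of the root. So the resistance diameter of $G$ has order $J\ell$, and
$$
h\asymp\mathrm{Vol}\cdot J\ell . \tag{11}
$$

**Step 3: the caterpillar.** Let $M(r)$ be the least number of balls of resistance radius $r$ that cover $H$. For sufficiently large universal constants $C_0$ and $C_1$, we have three bounds.

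- **Radii $r\ge C_0\ell$.** Every node is within resistance $O(\ell)$ of one of $v_0,\dots,v_{J-2}$, and consecutive $v_j$ are within $O(\ell)$ of each other. Taking evenly spaced $v_j$ as centers gives $M(r)\le1+C_1J\ell/r$. In particular, $M(r)=1$ for $r>C_1J\ell$.
- **Radii $r\ge C_0\ell/K$.** Each block is covered by $O(K^2)$ balls of radius $O(\ell/K)$. Indeed, each ladder needs $O(K)$ such balls, and a block has $O(K)$ nodes outside its ladders. By Proposition 4, enlarging the radii by $O(\ell/K)$ also covers the shallow limbs. There are at most $JK$ blocks, and the extra copy of $X_0$ in the cubic model lies within $O(\ell/K)$ of the root. So $\log M(r)\lesssim\log(JK^3)\lesssim k$.
- **All radii.** We have $\log M(r)\le\log n\lesssim Jk$.

Since $J\le k\le K$, these bounds give
$$
\int_0^\infty\sqrt{\log M(\varepsilon^2)}\,d\varepsilon
\lesssim\sqrt{J\ell}+\sqrt{\ell k}+\sqrt{\frac{\ell Jk}{K}}
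\lesssim\sqrt{\ell k}.
$$
By (5) and $\kappa=\mathrm{Vol}\cdot R$,
$$
t_{\rm cov}(H)\lesssim\mathrm{Vol}\cdot\ell k . \tag{12}
$$

**Step 4: matching the bounds.** Combining (10), (11), (12), Theorem 1 and $L\asymp Jk$, we obtain
$$
kh\lesssim t_{\rm cov}(G)\lesssim\sqrt{h\Phi L}\lesssim\sqrt{h\,t_{\rm cov}(H)\,L}\lesssim\sqrt{h\cdot\frac{kh}J\cdot Jk}=kh .
$$
So all terms in this chain have the same order, which gives the stated estimates. ∎

### A.8 Proving Corollary 1

*Proof.* For unweighted graphs, the upper bound follows from Theorem 1 and $L\le2\log n$. For weighted graphs, Proposition 1, (2) and (3) give
$$
t_{\rm cov}(G)\le2(1+\log n)\,h\le2(1+\log n)\,t_{\rm cov}(H).
$$

For the lower bounds, take $J=k$ as large as possible such that the construction has at most $n$ nodes. By Theorem 2, $k\asymp\sqrt{\log n}$ in the cubic model and $k\asymp\log n$ in the tree model. We pad $G$ and $H$ in the same way to reach exactly $n$ nodes.

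- For weighted trees, attach pendant edges of weight $K$ to the root.
- For unweighted graphs, use the cubic model and attach pendant unit edges to the root.
- For cubic graphs, replace the extra copy of $X_0$ by a connected cubic graph of diameter $O(\log n)$ with one edge subdivided, rooted at the new node. Such cubic graphs exist for every even order from $4$ to $n$, by [17] for large orders and trivially for bounded ones.

In each case the padding hangs from the root and lies within resistance $O(\ell/K)$ of it, and still $\log n\lesssim Jk$. So the proof of Proposition 5 applies with the padding included in piece (a), and the proofs of (10) and (12) are unchanged. The padded graphs have equal features, and $t_{\rm cov}(G)/t_{\rm cov}(H)\gtrsim J=k$. ∎
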